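\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The price of monotonicity in the discursive dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A committee votes on $k$ premisses to decide a conclusion that is a monotone Boolean function of them, the \emph{doctrine}. Votes are independent, voters are equally competent, and a rule, possibly randomised, is scored by a weighted sum of its worst-case probabilities of a false positive and a false negative. For the conjunction of two premisses, Alabert, Farr\'e and Montes found that nothing is lost by requiring the rule to be monotone. We show that in general everything can be lost. There are explicit doctrines and competences for which, as $k\to\infty$, a simple rule makes three judges right with probability tending to one, while no monotone rule does asymptotically better than ignoring the votes. At fixed competence, we determine the exact worst-case factor by which monotonicity multiplies the required size of a large committee; it lies between 2 and 4. For voters who either abstain or vote correctly, the factor is unbounded. Finally, for a sufficiently reliable odd committee of at least three members and a doctrine that depends on all its premisses, some monotone rule is optimal if and only if the doctrine is a quota.
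\end{abstract}

{\small\textbf{Keywords}: Discursive dilemma, judgment aggregation, truth tracking, monotonicity, jury theorems.}

\section{Introduction}
\subsection{Statement of the problem}

A court whose verdict depends on several conditions can vote on each condition or on the verdict itself, and the two procedures may disagree. This is the \emph{doctrinal paradox}, or \emph{discursive dilemma}. When the premisses have a true value, which each judge perceives with some chance of error, the choice of a procedure becomes a statistical question, and there is no reason to confine it to those two.

Alabert, Farr\'e and Montes \cite{AFM} answered this question for the doctrine $C\Leftrightarrow P\wedge Q$. They minimise a weighted sum of the probabilities of a false positive and a false negative over all \emph{admissible} rules. These are the symmetric rules that are \emph{monotone}: a judge who comes to accept a premiss never turns the verdict from $C$ into $\neg C$. They also observe that this requirement costs nothing, since the best symmetric rule is monotone anyway.

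One would expect this to be a general principle. Suppose that the truth of each premiss can only favour the conclusion. Each affirmative vote is evidence for its premiss, so it is hard to see what could be gained by counting it against the conclusion.

\bigskip
We show that the principle is false, and we measure how badly it fails. We keep the model of \cite{AFM}, with an odd number of voters, independent votes and a common competence $\theta$, and allow any monotone doctrine on $k$ premisses.

The main result is an impossibility theorem. For an explicit sequence of doctrines, and over a whole range of competences and committee sizes, a simple deterministic rule is right with probability tending to one in every state of nature. Yet the two worst-case error probabilities of every monotone rule add up to at least $1-o(1)$, which is what a coin achieves. This already happens with three judges.

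The range that we obtain is sharp. At fixed competence and error tolerance, the worst-case asymptotic factor by which monotonicity multiplies the necessary number of judges is exactly
\[
\frac{(2\theta-1)\log\frac{\theta}{1-\theta}}{-\log\big(2\sqrt{\theta(1-\theta)}\big)}\ ,
\]
about $3.89$ for $\theta=0.7$. If the doctrine is fixed and the committee grows, the worst-case factor in the loss has order $\sqrt k$. If the judges either abstain or vote correctly, a single judge with a non-monotone rule can outperform any prescribed number of judges with a monotone one.

We also delimit the phenomenon found in \cite{AFM}. Once a committee of three or more is reliable enough, a doctrine that depends on all its premisses has a monotone optimal rule if and only if it reads ``at least $j$ of the premisses are true''.

\bigskip
The mechanism can be told in legal terms. Someone who must establish all of many facts should get the benefit of the doubt on each one. Someone who needs only one of many facts should face a strict standard of proof. There are monotone doctrines in which winning a preliminary point moves the plaintiff from the first position to the second. An accurate court must then raise its standard of proof in response to a favourable vote.

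\subsection{Related literature}

\textbf{Judgment aggregation and truth-tracking.}
The paradox goes back to Kornhauser and Sager \cite{KS}, and its axiomatic study to List and Pettit \cite{LP}. Monotonicity is a standard axiom of that theory; see for instance Dietrich and List \cite{DL}. The reliability of particular procedures was compared by List \cite{List}, Bovens and Rabinowicz \cite{BR}, and Hartmann et al.~\cite{HPS}. Our loss function comes from Alabert and Farr\'e \cite{AF}, and \cite{AFM} is the closest earlier work.

\textbf{Monotone and non-monotone procedures.}
Chwe \cite{Chwe} and Kattwinkel and Winter \cite{KW} obtain non-monotone optimal voting mechanisms for a single issue. There the cause is a conflict of interests, whereas our voters are sincere. In Statistics, monotone procedures suffice for one parameter with a monotone likelihood ratio (Karlin and Rubin \cite{KR}). With several parameters, non-monotone tests can be more powerful (Lehmann \cite{Lehmann}, Berger \cite{Berger}), and their merit has been disputed (Perlman and Wu \cite{PW}). For a uniformly random state observed once through noise, the best predictor of a monotone Boolean function is monotone (Weinberger and Shayevitz \cite[Proposition 3.1]{WS}). Our results have an analogue in the gap between monotone and general circuits for monotone functions (Tardos \cite{Tardos}), although we place no limit on computation.

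\textbf{Techniques.}
That the number of noisy copies needed to evaluate a Boolean function grows with the logarithm of its sensitivity is known from Reischuk and Schmeltz \cite{RS} and G\'acs and G\'al \cite{GG}; Proposition \ref{pr:universal} supplies the constants we need. Our doctrines are related to the monotone address function of Wegener \cite{Wegener}. They require bipartite graphs of large degree, without four-cycles, in which adjacency means disjointness of subsets of a very small set. Katz \cite{Katz} obtained such graphs by a random construction. We also need the edges to split into few induced matchings, as in Ruzsa and Szemer\'edi \cite{RSz}. We get both properties explicitly, with the help of the Sidon parabola of Erd\H{o}s and Tur\'an \cite{ET}.

\subsection{Organisation of the paper}

Section \ref{sec:rules} defines doctrines and rules and builds the examples. Section \ref{sec:model} sets out the model and the criterion, with bounds valid for all doctrines. Section \ref{sec:main} proves the impossibility theorem and computes the price of monotonicity. Section \ref{sec:free} treats the characterisation of quota doctrines, and Section \ref{sec:disc} discusses the scope of the results. Three computations with the binomial law are deferred to an appendix.

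\section{Doctrines and decision rules}\label{sec:rules}

A \emph{state} is a vector $x\in\{0,1\}^k$ of truth values of the premisses. We write $|x|$ for its number of ones and $d(x,y)$ for the Hamming distance. Vectors are ordered coordinatewise. A \emph{doctrine} is a non-constant order-preserving map $f\colon\{0,1\}^k\to\{0,1\}$. The state $x$ is \emph{positive} if $f(x)=1$, and \emph{negative} otherwise. The \emph{quota doctrine} $Q_j$, for $1\le j\le k$, has as positive states those with $|x|\ge j$.

A premiss is \emph{pivotal} at $x$ if changing its value changes $f(x)$. The \emph{sensitivity} $s(f)\le k$ is the largest number of premisses that are pivotal at one state.

With $n$ voters, a \emph{profile} is $V=(V_1,\dots,V_k)$, where $V_i\in\{0,1\}^n$ lists the votes on premiss $i$. The \emph{margin} $m_i$ is the number of ones in $V_i$ minus the number of zeros.

\begin{definition}
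A \emph{decision rule} assigns to each profile $V$ the probability $r(V)\in[0,1]$ of accepting the conclusion. It is \emph{monotone} if $V\le V'$ implies $r(V)\le r(V')$.
\end{definition}

The admissible rules of \cite{AFM} are monotone in this sense. So is the \emph{premiss-based rule} $r_{pb}$, which decides each premiss by majority and applies $f$ to the result.

\bigskip
Our examples all have the following form. The premisses are divided into a set $R$ of \emph{procedural} ones and a set $E$ of \emph{substantive} ones. There are a finite non-empty set of \emph{claims} and another of \emph{defences}. Each claim $a$ comes with sets $R_a\subseteq R$ and $E_a\subseteq E$, and each defence $b$ with sets $R_b\subseteq R$ and $E_b\subseteq E$. We say that $a$ and $b$ \emph{meet} if $R_a\cap R_b=\emptyset$.

\begin{definition}
These data form a \emph{scheme of degree} $\Delta\ge1$ if:
\begin{description}
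\item[(S1)] Whenever $a$ and $b$ meet, $E_a\cap E_b$ consists of a single premiss $e(a,b)$.
\item[(S2)] For each claim $a$, we have $|E_a|=\Delta$, and $b\mapsto e(a,b)$ is a bijection from the defences that meet $a$ onto $E_a$. The same holds with claims and defences interchanged.
\end{description}
In a state $x$, a claim $a$ is \emph{open} if all premisses in $R_a$ are true, and a defence $b$ is \emph{open} if all premisses in $R_b$ are false. The \emph{doctrine of the scheme} is given by
\[
f(x)=1\iff\text{some open claim $a$ has $x_{e(a,b)}=1$ for every open defence $b$.}
\]
\end{definition}

If $e(a,b)$ is read as ``$a$ overcomes $b$'', the plaintiff wins when some open claim overcomes all open defences. The definition makes sense because an open claim and an open defence always meet. The map $f$ is order-preserving, since making a premiss true closes no claim and opens no defence.

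Let $x^a$ be the state whose true premisses are exactly $R_a\cup E_a$, and $y^b$ the state whose false premisses are exactly $R_b\cup E_b$. Directly from the definitions,
\begin{equation}\label{eq:states}
f(x^a)=1\ ,\qquad f(y^b)=0\ ,\qquad x^a_i\le y^b_i\ \text{ if $a$ meets $b$ and $i\ne e(a,b)$.}
\end{equation}
In particular, every premiss of $E_a$ is pivotal at $x^a$, so that $s(f)\ge\Delta$.

Among the states in which at least two claims and at least two defences are open, let $\gamma$ be the largest number of open claims or of open defences. Put $\gamma=0$ if there is no such state.

\begin{example}\label{ex:plane}
Take a projective plane of order $q$. The claims are its points and the defences its lines. Let $R$ be the set of points, $R_a=\{a\}$, and $R_b$ the set of points off $b$. Let $E$ be the set of incident point--line pairs, with $E_a$ and $E_b$ the pairs that involve $a$ and $b$ respectively. Then $a$ meets $b$ exactly when $a$ lies on $b$. This is a scheme with $\Delta=q+1$ and $\gamma=0$.
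\qed
\end{example}

\begin{example}\label{ex:subsets}
Let $|R|=2\ell$, with $\ell\ge2$, and let $E$ be indexed by the unordered pairs in $R$. There are one claim and one defence for each subset of $R$ of size $\ell-1$. That subset is $R_a$ (or $R_b$), and $E_a$ (or $E_b$) consists of the pairs disjoint from it. Two disjoint subsets leave exactly one pair uncovered, so this is a scheme with $\Delta=\ell(\ell+1)/2$ and $k=\ell(2\ell+1)\le4\Delta$. Two claims and two defences are open only when exactly $\ell$ procedural premisses are true. Hence $\gamma=\ell$.
\qed
\end{example}

The first example has $\gamma=0$, and the second has degree comparable to $k$. The next construction nearly combines both features, with very few procedural premisses.

\begin{proposition}\label{pr:scheme}
For each $k\ge63$ there is an explicit scheme on $k$ premisses with $\gamma=0$, such that $\Delta=k^{1-o(1)}$ and $|R|=O(\log^3k)$ as $k\to\infty$.
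\end{proposition}

\begin{proof}
Let $q$ be an odd prime, $\ell=(q+1)/2$ and $I=\{0,\dots,\ell-1\}\subset\FF_q$. Let $E$ be the set of polynomials over $\FF_q$ of degree less than $\ell$, and let $R=\{1,2\}\times\FF_q^3$.

A claim is a triple $a=(u,u',U)$, where $u\in E$, $u'$ is a polynomial of degree less than $q$, and $U=(U_z)_{z\in I}$ is a family of $\ell$-element subsets of $\FF_q$. A defence is a triple $b=(v,v',W)$ of the same kind. Define
\begin{align*}
E_a&=\{c\in E:\ c(z)\in U_z\text{ for all }z\in I\}\ ,\\
E_b&=\{c\in E:\ c(z)\in W_z\text{ for all }z\in I\}\ ,\\
R_a&=\{(1,z,u(z),u'(z)):\ z\in\FF_q\}\cup\{(2,z,u(z),\zeta):\ z\in I,\ \zeta\in U_z\}\ ,\\
R_b&=\{(1,z,\xi,\zeta):\ v'(z)-\zeta\ne(v(z)-\xi)^2\}\\
&\qquad\cup\{(2,z,\xi,\zeta):\ z\in I,\ \zeta\in W_z,\ \zeta\ne v(z)-\xi\}\ .
\end{align*}
Write $c=v-u$. Then $a$ meets $b$ if and only if $v'-u'$ agrees with $c^2$ at every point of $\FF_q$, and $U_z\cap W_z\subseteq\{c(z)\}$ for all $z\in I$. Both polynomials have degree less than $q$, and $|U_z|+|W_z|=q+1$. The condition is therefore equivalent to
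\begin{equation}\label{eq:meet}
v'-u'=c^2\ ,\qquad U_z\cap W_z=\{c(z)\}\ \text{ and }\ U_z\cup W_z=\FF_q\ \text{ for all }z\in I\ .
\end{equation}
Evaluation on $I$ is a bijection from $E$ to $\FF_q^I$. Hence (S1) holds with $e(a,b)=c$, and $|E_a|=|E_b|=\ell^\ell$. Given $a$ and $c\in E_a$, exactly one defence satisfies $v=u+c$ and (\ref{eq:meet}), and symmetrically for a given $b$ and $c\in E_b$. This is (S2), with $\Delta=\ell^\ell$.

Suppose that claims $a_1,a_2$ both meet defences $b_1,b_2$. The alternating sum of the four identities $v_j'-u_i'=(v_j-u_i)^2$ is
\[
0=-2(u_1-u_2)(v_1-v_2)\ .
\]
The polynomial ring has no zero divisors and $q$ is odd, so $u_1=u_2$ or $v_1=v_2$. In the first case $e(a_1,b_1)=e(a_2,b_1)$, and $a_1=a_2$ by (S2). In the second, $b_1=b_2$. Thus $\gamma=0$.

The scheme has $k_q=q^\ell+2q^3$ premisses, and $\log k_q\sim\log\Delta\sim\frac12q\log q$. Given $k\ge k_3=63$, take the largest $q$ with $k_q\le k$ and add $k-k_q$ unused substantive premisses. The ratio of consecutive primes tends to 1, so $\log k\sim\log\Delta$ and $q=O(\log k)$.
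\end{proof}

From now on, $f_k$ denotes the doctrine of this scheme.

\section{Probabilistic model and optimisation criterion}\label{sec:model}
\subsection{Probabilistic model}

Except in Theorem \ref{thm:abstain}, we work under the following hypotheses, which extend those of \cite{AFM} to $k$ premisses.
\begin{description}
\item[(H1)] \emph{Odd size}: The number $n$ of voters is odd.
\item[(H2)] \emph{Common competence}: Each vote is correct with probability $\theta\in(\frac12,1)$.
\item[(H3)] \emph{Independence}: In every state, the $nk$ votes are independent.
\end{description}
We write $\PP_x$ and $\EE_x$ for probability and expectation in state $x$. Logarithms are natural. Put
\[
\eta=\frac{\theta}{1-\theta}\ ,\qquad B=-\log\big(2\sqrt{\theta(1-\theta)}\big)\ ,\qquad D=(2\theta-1)\log\eta\ .
\]
Here $B$ and $D$ are the Bhattacharyya and Kullback--Leibler divergences between the laws of a vote on a true and on a false premiss. With $u=\frac12\log\eta$ we have $D=2u\tanh u$ and $B=\int_0^u\tanh v\,dv$. Since $\tanh$ is increasing and strictly concave on $(0,\infty)$, it follows that $2<D/B<4$.

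Let $M$ be the number of correct votes minus the number of wrong votes on one premiss. Let $p_t=\PP\{M=t\}$, and let $\eps_n=\PP\{M<0\}$ be the error probability of a majority. If $M_i$ denotes the margin in favour of the value $x_i$, then the $M_i$ are independent copies of $M$ under $\PP_x$, and
\begin{equation}\label{eq:LR}
\frac{\PP_z(V)}{\PP_x(V)}=\prod_{i:\,z_i\ne x_i}\eta^{-M_i}\ .
\end{equation}
We have $p_{-t}=\eta^{-t}p_t$, $\EE\,\eta^{-M}=1$ and $\EE\,\eta^{-M/2}=e^{-nB}$. Markov's inequality gives, for real $t$,
\begin{equation}\label{eq:markov}
\PP\{M\le-t\}\le\eta^{-t}\ ,\qquad \PP\{M\le t\}\le\eta^{t/2}e^{-nB}\ .
\end{equation}
Since $\eps_n\ge p_{-1}$ and the largest binomial coefficient is at least $2^n/(n+1)$,
\begin{equation}\label{eq:eps}
\frac{e^{-nB}}{(n+1)\sqrt\eta}\le\eps_n\le e^{-nB}\ .
\end{equation}
Finally, for fixed $\theta$ and a fixed integer $j$, as $n\to\infty$ (see the appendix),
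\begin{equation}\label{eq:limits}
\frac{p_{2j-1}}{\eps_n}\to(1-\eta^{-1})\,\eta^j\ ,\qquad\frac{\PP\{M\le2j-1\}}{\eps_n}\to\eta^j\ .
\end{equation}

\subsection{Optimisation criterion}

The error probability of a rule $r$ in state $x$ is $\err_x(r)=\EE_x|r(V)-f(x)|$. Let $\FP(r)$ be its maximum over the negative states, and $\FN(r)$ its maximum over the positive ones. For a weight $0<w<1$, the \emph{loss} is
\[
L_w(r)=w\,\FP(r)+(1-w)\,\FN(r)\ .
\]
For admissible rules and $P\wedge Q$, this is the loss used in \cite{AFM}. Let $L^*$ be its minimum over all rules, and $L^\uparrow$ its minimum over the monotone ones. A rule is \emph{optimal} if its loss is $L^*$.

Put $w_0=\min\{w,1-w\}$. A rule that ignores the votes has $\FP+\FN=1$, and the best such rule has loss $w_0$. Thus $L^*\le L^\uparrow\le w_0$. We shall often use that $L_w\ge w_0(\FP+\FN)$.

\begin{proposition}\label{pr:universal}
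Let $f$ be a doctrine with sensitivity $s$.
\begin{enumerate}[a)]
\item $L^\uparrow\le L_w(r_{pb})\le s\,\eps_n$.
\item For every rule $r$ and every real $t$, \ $\FP(r)+\FN(r)\ge\PP\{M\le t\}-\frac12\sqrt{\eta^t/s}$.
\item For fixed $f$, $\theta$ and $w$, \ $\liminf_{n\to\infty}L^*/\eps_n\ge2\sqrt{w(1-w)s}$.
\end{enumerate}
\end{proposition}

\begin{proof}
a) A positive state lies above a minimal positive state. The true premisses of the latter are all pivotal there, so they number at most $s$. The rule $r_{pb}$ is right whenever they all obtain a majority. Negative states are symmetric.

b) Let $x$ have a set $I$ of $s$ pivotal premisses. Add the error at $x$ to the average error at the $s$ corresponding neighbours. By (\ref{eq:LR}),
\[
\FP(r)+\FN(r)\ge\EE_x\min\{1,Y\}\ ,\qquad Y=\frac1s\sum_{i\in I}\eta^{-M_i}\mathbf 1_{\{M_i\ge-t\}}\ .
\]
The variable $Y$ has mean $\PP\{M\le t\}\le1$ and variance at most $\eta^t/s$. It remains to note that
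\[
\EE_x\min\{1,Y\}\ge\EE_x\min\{\EE_xY,Y\}=\EE_xY-\tfrac12\EE_x|Y-\EE_xY|\ .
\]

Part c) is proved in the appendix.
\end{proof}

\section{Main results}\label{sec:main}

Proposition \ref{pr:universal} leaves an interval between the committees that are too weak for any rule and those for which the premiss-based rule is sure to work. For the doctrines $f_k$, throughout this interval the votes reveal the conclusion and no monotone rule can find it.

\begin{theorem}\label{thm:main}
Let $k\to\infty$, with $\alpha$ fixed, in either of the following ways:
\begin{enumerate}[a)]
\item The odd size $n\ge3$ is fixed, and $\theta=1-k^{-\alpha}$ with $\frac1n<\alpha<\frac2{n+1}$.
\item The competence $\theta$ is fixed, and $n/\log k\to\alpha$ with $\frac1D<\alpha<\frac1B$.
\end{enumerate}
Then there are deterministic rules for $f_k$, depending only on the margins, for which $\FP$ and $\FN$ tend to $0$, whereas
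\[
\min_{r\text{ monotone}}\big(\FP(r)+\FN(r)\big)\longrightarrow1\ .
\]
In particular, $L^*\to0$ and $L^\uparrow\to w_0$ for every weight $w$.
\end{theorem}

The proof rests on two lemmas, valid for every scheme. The first bounds all monotone rules at once, and the second analyses the good rule.

Let $P_1$ and $P_0$ be the laws of $V_i$ when premiss $i$ is true and false. Let $\nu=\min\{P_0,P_1\}$ be their pointwise minimum, and $\omega$ its total mass. Under (H1)--(H3) we have $\omega=2\eps_n$. Define
\[
\psi(\mu)=\frac{\mu}{1+\mu+\sqrt\mu}\ .
\]
This function is increasing, is equivalent to $\mu$ near 0, and tends to 1 at infinity.

\begin{lemma}\label{lem:coupling}
For the doctrine of a scheme of degree $\Delta$, every monotone rule satisfies
\[
\FP(r)+\FN(r)\ge\psi(\Delta\omega)\ .
\]
\end{lemma}

\begin{proof}
Put $\mu=\Delta\omega$, $g_1=\nu/P_1$ and $g_0=\nu/P_0$, with $0/0=0$. Both functions take values in $[0,1]$.

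Fix a claim $a$ and a defence $b$ that meet, and let $e=e(a,b)$. We construct two random profiles $V\le V'$, independently premiss by premiss. Let $V_e=V'_e$ have law $\nu/\omega$. For $i\ne e$, give $V_i$ its law in state $x^a$ and $V'_i$ its law in state $y^b$, coupled so that $V_i\le V'_i$. This is possible by (\ref{eq:states}), because $P_1$ stochastically dominates $P_0$. Define
\begin{align*}
S&=\sum_{i\in E_a\setminus\{e\}}g_1(V_i)\ ,&\phi(a,b)&=\omega\,\EE\,\frac{1-r(V)}{1+S}\ ,\\
S'&=\sum_{i\in E_b\setminus\{e\}}g_0(V'_i)\ ,&\phi'(a,b)&=\omega\,\EE\,\frac{r(V')}{1+S'}\ .
\end{align*}
By (S1), $S$ and $S'$ are independent. Both have mean $(\Delta-1)\omega$ and variance at most $\mu$, so
\[
\EE\max\{S,S'\}=\EE S+\tfrac12\EE|S-S'|\le\mu+\sqrt\mu\ .
\]
Monotonicity gives $1-r(V)+r(V')\ge1$. Hence, by Jensen's inequality,
\begin{equation}\label{eq:pair}
\phi(a,b)+\phi'(a,b)\ge\omega\,\EE\,\frac1{1+\max\{S,S'\}}\ge\frac{\psi(\mu)}{\Delta}\ .
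\end{equation}

Now fix $a$ and let $b$ vary. The law of the profile $V$ built for $(a,b)$ has density $g_1(V_e)/\omega$ with respect to $\PP_{x^a}$. By (S2),
\[
\sum_{b\text{ meeting }a}\phi(a,b)=\EE_{x^a}\bigg[(1-r(V))\sum_{e\in E_a}\frac{g_1(V_e)}{1+\sum_{i\in E_a\setminus\{e\}}g_1(V_i)}\bigg]\le\err_{x^a}(r)\ .
\]
Indeed, each denominator is at least $\sum_{i\in E_a}g_1(V_i)$, so the inner sum is at most 1. Every claim meets $\Delta$ defences, and therefore the average of $\phi$ over all meeting pairs is at most $\FN(r)/\Delta$. In the same way, the average of $\phi'$ is at most $\FP(r)/\Delta$. Averaging (\ref{eq:pair}) finishes the proof.
\end{proof}

\begin{definition}
For $t>0$, the \emph{two-stage rule} $r_t$ first decides the procedural premisses by majority. It then decides each substantive premiss $e$ as follows:
\begin{enumerate}[i)]
\item If the first stage leaves at most one claim open, $e$ is accepted when $m_e>-t$.
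\item Otherwise, if it leaves at most one defence open, $e$ is accepted when $m_e\ge t$.
\item Otherwise, $e$ is decided by majority.
\end{enumerate}
The verdict is the value of the doctrine at the resulting state.
\end{definition}

\begin{example}
Take Example \ref{ex:plane} with $n=t=3$. Suppose that exactly one point has a majority, and that every substantive premiss receives two affirmative votes. The plaintiff wins. If one more vote gives a second point a majority, the substantive premisses now require unanimity, and the plaintiff loses.
\qed
\end{example}

\begin{lemma}\label{lem:rule}
In every state, the error probability of $r_t$ is at most
\[
|R|\,\eps_n+\max\big\{\Delta\,\PP\{M\le-t\},\ \PP\{M<t\},\ \gamma\,\eps_n\big\}\ .
\]
\end{lemma}

\begin{proof}
The first stage makes a mistake with probability at most $|R|\eps_n$. It suffices to bound the error of the second stage when it is given the true procedural values.

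In case i), the doctrine reduces to a constant or to a conjunction of at most $\Delta$ premisses. If the conjunction is true, an error requires one of them to be rejected, which has probability at most $\Delta\PP\{M\le-t\}$. If it is false, fix one false conjunct. An error requires that conjunct to be accepted, which has probability $\PP\{M<t\}$.

In case ii), the doctrine reduces to a constant or to a disjunction of at most $\Delta$ premisses. The same argument applies with true and false interchanged.

In case iii), a positive state is certified by one true premiss for each open defence, and a negative state by one false premiss for each open claim. The verdict is right if these premisses, at most $\gamma$ in number, are decided correctly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Recall that $\gamma=0$, $|R|=O(\log^3k)$ and $k^{1-o(1)}=\Delta\le k$.

In case a), take $t=n$. Then $\Delta\PP\{M\le-n\}\le k^{1-\alpha n}\to0$ and $\eps_n\le\PP\{M<n\}\le nk^{-\alpha}$. So the bound of Lemma \ref{lem:rule} tends to 0. On the other hand, $\eps_n\ge(1-\theta)^{(n+1)/2}=k^{-\alpha(n+1)/2}$, whence $\Delta\eps_n\to\infty$.

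In case b), choose $0<\tau<2\theta-1$ with $\alpha\tau\log\eta>1$, which is possible because $\alpha D>1$. Take $t=\tau n$. By (\ref{eq:markov}), $\Delta\PP\{M\le-t\}\le k\eta^{-\tau n}\to0$. By the law of large numbers, $\PP\{M<t\}\to0$. By (\ref{eq:eps}), $\eps_n=k^{-\alpha B+o(1)}$. Thus $|R|\eps_n\to0$, and again $\Delta\eps_n\to\infty$.

In both cases Lemma \ref{lem:coupling} gives the statement on monotone rules.
\end{proof}

Since $\Delta\le s(f_k)\le k$, parts a) and b) of Proposition \ref{pr:universal} show that neither interval for $\alpha$ can be extended beyond its endpoints. The next theorem says more: measured in numbers of judges, no doctrines are asymptotically worse than the $f_k$.

\begin{theorem}\label{thm:size}
Fix $\theta$, $w$ and a tolerance $0<\delta<w_0$. For a doctrine $f$, let $N(f)$ be the least odd $n$ with $L^*\le\delta$, and $N^\uparrow(f)$ the least odd $n$ with $L^\uparrow\le\delta$. Then
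\[
\lim_{T\to\infty}\ \sup_{f:\ N(f)\ge T}\ \frac{N^\uparrow(f)}{N(f)}=\frac DB\ ,
\]
where $f$ ranges over doctrines with any number of premisses.
\end{theorem}

\begin{proof}
Take any sequence of doctrines with $N=N(f)\to\infty$, and write $s=s(f)$. Proposition \ref{pr:universal} a) and (\ref{eq:eps}) give $N^\uparrow\le B^{-1}\log(s/\delta)+2$. For $\tau>2\theta-1$, part b) with $n=N$ and $t=\tau N$ gives
\[
\frac{\delta}{w_0}\ge1-o(1)-\frac12\sqrt{\eta^{\tau N}/s}\ .
\]
Hence $\log s\le\tau N\log\eta+O(1)$. Letting $\tau$ decrease to $2\theta-1$, we obtain $\limsup N^\uparrow/N\le D/B$.

For the converse, consider $f_k$. Part b) with $t=n$ shows that $N(f_k)\to\infty$. The analysis of $r_t$ in case b) of Theorem \ref{thm:main} used only $\alpha>1/D$, so
\[
N(f_k)\le(1+o(1))\,D^{-1}\log k\ .
\]
If $L^\uparrow\le\delta$, Lemma \ref{lem:coupling} bounds $\Delta\eps_n$ by a constant. By (\ref{eq:eps}), this forces $nB+\log(n+1)\ge\log\Delta-O(1)$. Therefore $N^\uparrow(f_k)\ge(1-o(1))\,B^{-1}\log k$.
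\end{proof}

When the doctrine is fixed and the committee grows, both $L^*$ and $L^\uparrow$ tend to zero. Their ratio can still be of order $\sqrt k$, and no larger.

\begin{theorem}\label{thm:loss}
Fix $\theta$ and $w$. Every doctrine on $k$ premisses satisfies
\[
\limsup_{n\to\infty}\frac{L^\uparrow}{L^*}\le\frac{\sqrt k}{2\sqrt{w(1-w)}}\ .
\]
For each $k=\ell(2\ell+1)$ with $\ell\ge2$, the doctrine of Example \ref{ex:subsets} satisfies
\[
\liminf_{n\to\infty}\frac{L^\uparrow}{L^*}\ge\frac{w_0}{5\sqrt\eta}\,\sqrt k\ .
\]
\end{theorem}

\begin{proof}
The first inequality follows from parts a) and c) of Proposition \ref{pr:universal}.

For the second, choose an integer $j\ge0$ with $\eta^{j-1/2}\le\sqrt\Delta\le\eta^{j+1/2}$, and take $t=2j+1$. By Lemma \ref{lem:rule}, (\ref{eq:limits}) and $\ell\le\sqrt{2\Delta}$,
\[
\limsup_{n\to\infty}\frac{L^*}{\eps_n}\le2\ell+\max\{\Delta\eta^{-j},\eta^j,\ell\}\le5\sqrt{\eta\Delta}\ .
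\]
Lemma \ref{lem:coupling} gives $\liminf L^\uparrow/\eps_n\ge2w_0\Delta$. Divide, and use $2\sqrt\Delta\ge\sqrt k$.
\end{proof}

\bigskip
Abstentions are among the extensions proposed in \cite{AFM}. With them, no constant bounds the price in committee size. Votes now take three values, ordered as $\text{no}<\text{abstain}<\text{yes}$, and monotonicity refers to this order.

\begin{theorem}\label{thm:abstain}
Suppose that each vote, independently, is an abstention with probability $\beta\in(0,1)$ and is correct otherwise. For the doctrine of a projective plane of order $q$ (Example \ref{ex:plane}), and every $n\ge1$,
\[
L^*\le3\beta^n\ ,\qquad L^\uparrow\ge w_0\,\psi\big((q+1)\beta^n\big)\ .
\]
Hence a given loss $\delta\in(0,w_0)$ is attainable with a number of voters independent of $q$, while monotone rules need at least $\log q/\log(1/\beta)-O(1)$ voters.
\end{theorem}

\begin{proof}
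The proof of Lemma \ref{lem:coupling} uses only independence between premisses and the stochastic domination of $P_0$ by $P_1$. Both hold here, with $\omega=\beta^n$. This gives the second inequality.

For the first, call a premiss \emph{known} if somebody votes on it, and give known premisses their revealed values. Reject all unknown procedural premisses. Accept the unknown substantive premisses if exactly one point is known to be true, and reject them otherwise. Then apply the doctrine.

It is enough to find, for each state, at most three premisses such that the verdict is right whenever they are known. Let $X$ be the set of true points.
\begin{itemize}
\item If $X$ is empty, no claim is declared open, and the verdict is always right.
\item If $X=\{a\}$, the doctrine reduces to the conjunction of $E_a$. Take $a$, together with one false conjunct if there is any.
\item If $|X|\ge2$ and the state is negative, take two points of $X$. When they are known, the declared state lies below the true one, so it is negative.
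\item If $|X|\ge2$, the state is positive and $X$ lies on a line $b$, then $e(a,b)$ is true for some $a\in X$. Take $a$, $e(a,b)$ and a second point of $X$.
\item If $X$ lies on no line, take three non-collinear points of $X$. They close every defence. \qedhere
\end{itemize}
\end{proof}

For instance, one such judge who abstains on $1\%$ of the questions can be right at least $97\%$ of the time, in every state and for every plane. A million such judges bound to a monotone rule come arbitrarily close to a coin toss if the plane is large enough.

\section{When monotonicity costs nothing}\label{sec:free}

The doctrines above were designed to make the price large. We now show that, for reliable committees, the price is positive for every doctrine that depends on all its premisses and is not a quota. The smallest examples have three premisses, such as $(P_1\wedge P_2)\vee P_3$.

\begin{theorem}\label{thm:quota}
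Let the doctrine $f$ depend on each of its $k$ premisses.
\begin{enumerate}[a)]
\item If $f$ is a quota doctrine, then for all $n$, $\theta$ and $w$ there is an optimal rule that is deterministic, monotone, and a symmetric function of the margins.
\item If $f$ is not a quota doctrine, $n\ge3$, and
\begin{equation}\label{eq:reliable}
nB\ge6\log(2k/w_0)\ ,
\end{equation}
then no monotone rule is optimal.
\end{enumerate}
\end{theorem}

Condition (\ref{eq:reliable}) holds for three sufficiently competent judges. At any fixed competence and weight, it holds from a size of order $\log k$ onwards.

Part b) needs two lemmas. Call a state \emph{extreme} if it is a minimal positive state or a maximal negative one. Let $\Gamma$ be the graph joining $x$ and $y$ when $d(x,y)=1$ and $f(x)\ne f(y)$. Let $h(x)$ be the distance in $\Gamma$ from $x$ to the set of non-extreme states.

\begin{lemma}\label{lem:h}
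If $f$ is not a quota doctrine, then $h$ is finite. Moreover, $h(x)\le h(y)+d(x,y)$ for every state $x$ and every state $y$ that is not isolated in $\Gamma$.
\end{lemma}

\begin{proof}
We may assume that $x$ is extreme. Put $j=|x|$ if $x$ is positive, and $j=|x|+1$ otherwise. Let $Z$ be the set of states with $j-1$ or $j$ ones. Any two states of $Z$ are joined, within $Z$, by a path of the cube whose length is their Hamming distance.

Suppose that $z\in Z$ is extreme and $f(z)=Q_j(z)$. Then all its neighbours in $Z$ are adjacent to it in $\Gamma$, and $f$ agrees with $Q_j$ on them too. States at distance less than $h(x)$ from $x$ in $\Gamma$ are extreme. By induction along the paths above, every $z\in Z$ with $d(x,z)\le h(x)$ has $f(z)=Q_j(z)$, and its distance from $x$ in $\Gamma$ is $d(x,z)$.

It follows that $f=Q_j$ on the whole Hamming ball of radius $h(x)$ about $x$. Indeed, a state of the ball with more than $j$ ones can be lowered to one with $j$ ones by moving towards $x$, so it is positive. Likewise, a state of the ball with fewer than $j-1$ ones is negative. Since $f\ne Q_j$, the radius is finite.

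The inequality is trivial if $d(x,y)\ge h(x)$. Otherwise, $y$ and its neighbours lie in the ball. As $y$ is not isolated, it belongs to $Z$. Its distance from $x$ in $\Gamma$ is then $d(x,y)$, and the triangle inequality applies.
\end{proof}

The second lemma is a binomial estimate, proved in the appendix.

\begin{lemma}\label{lem:binomial}
Let $K=k/w_0$. If $n\ge3$ and (\ref{eq:reliable}) holds, there is an integer $t\ge1$ such that
\[
\PP\{M\le t\}>2K\eps_n\qquad\text{and}\qquad k\,\PP\{\eta^M<9k\eta^t\}\le\tfrac12\ .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:quota}]
a) Let $f=Q_j$, and let $\sigma_i$ be the elementary symmetric polynomial of degree $i$ in $\eta^{m_1},\dots,\eta^{m_k}$. Let $r$ accept the conclusion exactly when
\begin{equation}\label{eq:quota}
(1-w)\,\sigma_j\Big/\binom kj>w\,\sigma_{j-1}\Big/\binom k{j-1}\ .
\end{equation}
By (\ref{eq:LR}), $r$ minimises $1-w$ times the average error on the states with $j$ ones, plus $w$ times the average error on those with $j-1$ ones. For any rule, this quantity is a lower bound for $L_w$.

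Let $\sigma'_i$ be the same polynomials with one variable omitted, taken to be zero when $i$ is out of range. The derivative of $\sigma_j/\sigma_{j-1}$ in that variable has the sign of $(\sigma'_{j-1})^2-\sigma'_j\sigma'_{j-2}$. This is non-negative by Newton's inequalities, so $r$ is monotone. Its worst errors therefore occur at the states with $j$ and $j-1$ ones, and by symmetry they equal the averages. Hence $r$ is optimal.

\medskip
b) Suppose that $r$ is monotone and optimal. By the minimax theorem for finite games, there is a probability $\pi$ on the states, with mass $w$ on the negative ones, such that $L^*=\min_{r'}\sum_z\pi_z\,\err_z(r')$. Then
\[
L^*\le\sum_z\pi_z\,\err_z(r)\le L_w(r)=L^*\ .
\]
Thus $r$ minimises the $\pi$-average error, and $\pi$ is carried by states at which $\FP(r)$ or $\FN(r)$ is attained. Also, by Proposition \ref{pr:universal} a), (\ref{eq:eps}) and (\ref{eq:reliable}),
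\begin{equation}\label{eq:small}
\err_z(r)\le K\eps_n<\tfrac12\qquad\text{for every state }z\ .
\end{equation}

We first show that $\pi$ is carried by extreme states. Each premiss $i$ is pivotal somewhere, so (\ref{eq:small}) forces $r$ to depend on some vote on $i$. The expectation of $r$ is a multilinear function of the $nk$ probabilities of voting yes. By monotonicity, its partial derivatives are non-negative, and those for votes on which $r$ depends are positive throughout $(0,1)^{nk}$. Hence $z\mapsto\EE_zr$ is strictly increasing, and the worst errors occur only at extreme states.

Take $t$ from Lemma \ref{lem:binomial}, put $\kappa=3\eta^t$, and let $x$ maximise $\pi_x\kappa^{-h(x)}$. Then $\pi_x>0$, so $h(x)\ge1$. Let $y$ be a neighbour of $x$ in $\Gamma$ with $h(y)=h(x)-1$, and let $i$ be the premiss on which they differ. By Lemma \ref{lem:h}, every state $z$ satisfies
\[
\pi_z\le\pi_x\,\kappa^{h(z)-h(x)}\le\pi_x\,\kappa^{d(z,y)-1}\ .
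\]
Let $M_l$ be the margin in favour of $y_l$, and $\xi_l=\kappa\eta^{-M_l}$. By (\ref{eq:LR}),
\[
\pi_z\,\PP_z(V)\le\frac{\pi_x}{\kappa}\,\PP_y(V)\prod_{l:\,z_l\ne y_l}\xi_l\ ,
\]
with equality for $z=x$.

Let $H$ be the event that $M_i\le t$ and $\eta^{M_l}\ge9k\eta^t$ for all $l\ne i$. On $H$ we have $\xi_i\ge3$, and $\xi_l\le1/(3k)$ for $l\ne i$. The posterior probability of $x$ is then
\[
\frac{\pi_x\PP_x(V)}{\sum_z\pi_z\PP_z(V)}\ge\frac{\xi_i}{\prod_l(1+\xi_l)}\ge\frac34\,e^{-1/3}>\frac12\ .
\]
Since $r$ minimises the $\pi$-average error, $r(V)=f(x)\ne f(y)$ on $H$. By independence and Lemma \ref{lem:binomial},
\[
\err_y(r)\ge\PP_y(H)>2K\eps_n\cdot\tfrac12\ ,
\]
which contradicts (\ref{eq:small}).
\end{proof}

For $k=j=2$, condition (\ref{eq:quota}) reads $\eta^{-m_1}+\eta^{-m_2}<2(1-w)/w$. This is the description of the good tables in \cite{AFM}.

\section{Conclusions and discussion}\label{sec:disc}

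Monotonicity is compatible with optimal truth-tracking in the classical dilemma because $P\wedge Q$ is a quota. For other monotone doctrines the two can conflict, even with sincere, independent and equally competent voters. In the worst case a monotone rule extracts almost nothing from votes that determine the conclusion almost with certainty.

No further axiom takes part in this conflict. Lemma \ref{lem:coupling} covers rules that are randomised, or that treat voters or premisses unequally. Symmetry, the other half of admissibility, costs nothing among randomised rules: the loss is convex, so any rule can be averaged over the symmetries of the doctrine.

Nor is the worst-case criterion essential. The proof of Lemma \ref{lem:coupling} bounds the average errors at the states $x^a$ and $y^b$, while Lemma \ref{lem:rule} holds in every state. Theorem \ref{thm:main} therefore also applies to a Bayesian whose prior is uniform on each of these two families.

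Several questions remain.
\begin{itemize}
\item \emph{Small doctrines.} The large gaps of Section \ref{sec:main} need many premisses. Theorem \ref{thm:quota} b) applies to small doctrines, but it does not estimate the gap, and the better rule may be randomised. It would be useful to know the size of the gap for doctrines that occur in practice.
\item \emph{A given doctrine.} Theorem \ref{thm:size} determines the worst case of $N^\uparrow(f)/N(f)$. We have no formula for this ratio in terms of the structure of $f$.
\item \emph{Strategic voting.} Under the two-stage rule, a judge who favours the plaintiff may wish to vote against a procedural premiss. We have not studied how much of the gain survives such behaviour.
\end{itemize}

\section*{Appendix}

Throughout, $\bar n=(n+1)/2$.

\medskip\noindent
$\bullet$ \emph{Proof of the limits (\ref{eq:limits}):}

We have $p_{2j-1}/p_{-1}=\eta^j\binom n{\bar n-1+j}\big/\binom n{\bar n-1}$. This is at most $\eta^j$ and tends to $\eta^j$. Summing over $j\le0$, dominated convergence gives $\eps_n/p_{-1}\to(1-\eta^{-1})^{-1}$. Both limits follow.

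\medskip\noindent
$\bullet$ \emph{Proof of Proposition \ref{pr:universal} c):}

Let $x$ have a set $I$ of $s$ pivotal premisses, and let $x^{(i)}$ be $x$ with premiss $i$ changed. Assume that $x$ is positive; the other case interchanges $w$ and $1-w$. Fix $J>0$. For $i\in I$, let $H_i$ be the event that $|M_i|\le J$ and $M_l>J$ for all $l\in I\setminus\{i\}$. These events are disjoint, so every rule satisfies
\begin{align*}
L_w(r)&\ge(1-w)\,\err_x(r)+\frac ws\sum_{i\in I}\err_{x^{(i)}}(r)\\
&\ge\sum_{i\in I}\sum_{V\in H_i}\min\Big\{(1-w)\PP_x(V),\ \frac ws\,\PP_{x^{(i)}}(V)\Big\}\\
&=\PP\{M>J\}^{s-1}\sum_{|t|\le J}\min\{(1-w)s\,p_t,\ w\,p_{-t}\}\ .
\end{align*}
Let $n\to\infty$ and then $J\to\infty$. By (\ref{eq:limits}),
\[
\liminf_{n\to\infty}\frac{L^*}{\eps_n}\ge(1-\eta^{-1})\sum_{j\in\mathbb Z}\min\{(1-w)s\,\eta^j,\ w\,\eta^{1-j}\}\ .
\]
The minimum is its first entry up to some index $j_0$, and its second entry afterwards. The right-hand side therefore equals $(1-w)s\,\eta^{j_0}+w\,\eta^{-j_0}$, which is at least $2\sqrt{w(1-w)s}$.

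\medskip\noindent
$\bullet$ \emph{Proof of Lemma \ref{lem:binomial}:}

Write $\tau=2\theta-1$, so that $\log\eta=2\operatorname{artanh}\tau$. Let $j\ge1$ be the least integer with $\eta^{j/2}>2K$, and put $t=2j-1$. By (\ref{eq:reliable}) and $B\le D/2$,
\[
(j-1)\log\eta\le2\log(2K)\le\frac{nB}3\le\frac{n\tau\log\eta}6\ .
\]
Hence $j-1\le\tau\bar n/2$. Let $u$ be odd with $-n\le u\le-1$, and put $c=(n+u)/2\le\bar n-1$. Then
\[
\frac{p_{u+2j}}{p_u}=\eta^j\prod_{l=0}^{j-1}\frac{n-c-l}{c+1+l}\ge\eta^j\prod_{l=0}^{j-1}\frac{\bar n-l}{\bar n+l}\ge\eta^j\Big(\frac{1-\tau/2}{1+\tau/2}\Big)^j\ge\eta^{j/2}\ .
\]
The last step uses $\operatorname{artanh}(\tau/2)\le\frac12\operatorname{artanh}\tau$. Summing over $u$ gives $\PP\{M\le t\}\ge\eta^{j/2}\eps_n>2K\eps_n$.

By the minimality of $j$, we have $\eta^t\le\eta\,(2K)^4$. Since $e^{-B}\sqrt\eta=2\theta\le2$ and $n\ge3$,
\[
\sqrt\eta\,e^{-nB}\le2e^{-(n-1)B}\le2e^{-2nB/3}\le2(2K)^{-4}\ .
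\]
Finally, by (\ref{eq:markov}) and $K\ge2k$,
\[
k\,\PP\{\eta^M<9k\eta^t\}\le3k^{3/2}(2K)^2\sqrt\eta\,e^{-nB}\le\frac{6k^{3/2}}{(2K)^2}\le\frac38\ .
\]

\end{document}
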